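# Sparse Prefix Caching on Arbitrary Prefix Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent layer of a language model can restart from any stored state, so a prefix cache needs to keep states at only a few positions. Shirokikh and Nikolenko place $M$ such checkpoints optimally along one prefix of $N$ tokens in $O(NM)$ time, and leave general prefix trees open. On a tree the optimal cost need not be convex in the budget, and the standard dynamic program can take order $N^2M$ time.

We give exact deterministic algorithms for every prefix tree. For an arbitrary overlap law on $b$ cached sequences of total length $L$, our running time is $O(LM\log 2b)$, which is the single-prefix bound when $b=1$. For a histogram of $n$ requests on a tree of $N$ tokens, it is $O(N+M\sqrt{nN})$. Thus $O(NM)$ time suffices on every tree when $n\le N$. In that regime we also compute the optimal costs for all budgets together in $O(N^{1.772})$ time, where the previous worst-case bound was cubic.

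## 1 Introduction

A prefix cache lets a new request reuse work done for earlier requests that began with the same tokens. For a recurrent layer, the request restores the last stored state on the matching prefix and replays the tokens after it. States are large, so the choice of which ones to store matters.

Shirokikh and Nikolenko [1] formulated this choice as an optimization problem. Their main theorem [1, Theorem 2] solves it in $O(NM)$ time for a single prefix. A cache, however, holds many sequences, and together they form a trie. A state stored above a fork serves every branch below it, and all branches compete for the same memory. The conclusion of [1] asks for an extension to such trees.

We study that extension for a fixed trie: given the probability that a match ends at each node, choose $M$ nodes that minimize the expected replay. Let the trie have $N$ non-root nodes, height $H$, and $b$ leaves whose depths sum to $L$.

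**Our contributions.**

1. We prove two substitutes for convexity. A later checkpoint is worth at most twice an earlier one, and it is worth no more at all once the budgets differ by $4b$ (Theorem 1).
2. For an arbitrary law, we solve all budgets up to $M$ in $O(LM\log 2b)$ time (Theorem 2). This contains [1, Theorem 2]. It is within a factor $O(\log 2b)$ of running that algorithm on each sequence separately.
3. For a histogram of $n$ requests, we find an optimal placement in $O(N+M\sqrt{nN})$ time, whatever the height and the branching (Theorem 3).
4. For such histograms, we compute the whole memory–recomputation frontier in $O(N+(nN)^{0.886})$ time (Theorem 4).

| Task on an arbitrary trie | Standard tree dynamic program | This paper |
|---|---|---|
| Any law, all budgets up to $M$ | $O(NHM)$ | $O(LM\log 2b)$, with $L\le bH$ |
| $n\le N$ requests, one budget | $O(NHM)$, up to $N^2M$ | $O(NM)$ |
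| $n\le N$ requests, all budgets | $O(N^2H)$, up to $N^3$ | $O(N^{1.772})$ |

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the results, and Section 5 describes their limits. All proofs are in the appendix.

## 2 Related Work

**Prefix caching.** Our objective is that of [1]. Marconi [2] treats admission and eviction for hybrid models, which we hold fixed. PrefixPlace [3] places key/value chunks on a prefix tree with an exact dynamic program. Its placements must be closed under taking parents, whereas recurrent checkpoints may be scattered.

**Medians on a line.** Bounds of order $NM$ for median problems on a line are classical [4]. The segment costs are Monge, so the optimum is convex in the budget and Lagrangian search is exact [5]. The recent algorithm of Chi and Lian [6] therefore solves one budget on one prefix in $O(N\log(M+2))$ time. We do not improve that special case. The convexity on which it relies fails at a single fork (Remark 1).

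**Medians on trees.** Our problem is the $k$-median problem on a directed tree. Tamir [7] gave an $O(N^2M)$ algorithm for undirected trees. Vigneron et al. [8] gave the directed dynamic program, indexed by a node, its nearest chosen ancestor and a budget. Capping budgets by subtree sizes makes it run in $O(NHM)$ time. Near-linear algorithms are known for a fixed number of medians: two or three in directed trees [9], and any constant in undirected trees, with a power of $\log N$ that grows with that constant [10]. For unrestricted budgets we know of no published worst-case bound polynomially better than $O(N^2M)$, even with unit lengths and weights.

**Techniques.** Storing tree tables as piecewise linear functions is due to Shah and Farach-Colton [11]. Our exchange arguments are related to path swapping in Monge graphs [5] and to Mestre's subtree exchanges between Lagrangian solutions [12], which yield approximation guarantees. Applying matrix searching [13] to residue classes is a device from knapsack algorithms [14]. Lemma 4 is a matrix version of the near-convex convolution of Bringmann and Cassis [15]. We also use tree clustering [16], heavy paths [17], and the polynomial encoding of min-plus products [18].

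## 3 Problem Formulation

Let $\rho$ be the root of the trie and $T_v$ the subtree of a node $v$. The weight $a_v\ge0$ is the probability, or the observed number, of matches ending at $v$. We write $a(Z)=\sum_{v\in Z}a_v$.

A *placement* $C$ is a set of non-root nodes. The state at the root is free. Let $r(v;C)$ be the distance from $v$ to its nearest ancestor in $C\cup\{\rho\}$, counting $v$ as its own ancestor. Define
$$
\operatorname{cost}(C)=\sum_v a_v\,r(v;C),\qquad
V_m=\min_{|C|\le m}\operatorname{cost}(C),\qquad
\delta_m=V_{m-1}-V_m,
$$
with $\delta_0=\infty$. Given $M\ge1$, we seek a placement attaining $V_M$. On a path this is the problem of [1].

**Remark 1 (Forks destroy convexity).** Let the root have one child $x$ of weight $0$, and let $x$ have three leaf children of weight $1$. Then $(V_0,V_1,V_2,V_3)=(6,3,2,0)$ and $(\delta_1,\delta_2,\delta_3)=(3,1,2)$. No price per checkpoint makes two checkpoints optimal. The branches also interact with the shared edge: a leaf checkpoint saves one token if $x$ is stored and two otherwise.

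**Forests.** A *forest at $x$* is a union $R$ of the subtrees of some children of $x$, possibly none. For $X\subseteq R$, let $c(X)$ be the cost paid by $R$ when $X\cup\{x\}$ is stored. Let $u(X)$ be the weight of the nodes of $R$ with no ancestor in $X$. Every placement satisfies
$$
\operatorname{cost}(C)=\sum_{v\notin R}a_v\,r(v;C)+c(C\cap R)+u(C\cap R)\,r(x;C).\tag{1}
$$
Neither the first sum nor $r(x;C)$ depends on $C\cap R$. We call $t\mapsto c(X)+u(X)t$ the *line* of $X$, and set
$$
F_R(k,t)=\min\{c(X)+u(X)t:\ X\subseteq R,\ |X|=k\}.
$$

**Model of computation.** For real weights we count arithmetic operations and comparisons. For integer weights of total $n$ we use a word RAM with $O(\log(nN))$-bit words, and $\widetilde O$ hides powers of $\log(nN)$.

## 4 Theoretical Analysis

### 4.1 Optimal placement under an arbitrary law

The failure of convexity in Remark 1 is limited both in size and in range.

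**Theorem 1 (Diminishing returns on a trie).** *For arbitrary nonnegative weights:*

1. *If $1\le m<m'$, then $\delta_{m'}\le2\delta_m$. The constant $2$ is best possible.*
2. *If a forest $R$ has $\beta$ leaves, $t\ge0$, $k\ge 0$ and $k+4\beta\le k'<|R|$, then*
$$F_R(k+1,t)-F_R(k,t)\le F_R(k'+1,t)-F_R(k',t).$$

By the second part, $F_R(\cdot,t)$ is convex on each residue class modulo $4\beta$. This lets us divide a budget between two branches at a cost governed by the branch with fewer leaves.

**Theorem 2 (Exact dynamic program on a trie).** *For arbitrary nonnegative weights, optimal placements for all budgets $m\le M$ can be computed in $O(LM\log2b)$ time.*

### 4.2 Empirical histograms

A trie that is both deep and heavily branched can have $L$ of order $N^2$. For histograms we remove the dependence on shape. From now on the weights are integers of total $n\ge1$, and
$$S=\sqrt{nN}.$$

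**Compression.** Delete all subtrees of weight zero, and then suppress each non-root node that has weight zero and one child. A checkpoint at such a node can move to the child without loss, so every $V_m$ is unchanged. This takes $O(N)$ time and leaves $\nu\le\min(N,2n)\le2S$ non-root nodes. We work in the compressed tree. The edge above $v$ has a positive integer length $\ell_v$, and $\ell(Z)=\sum_{v\in Z}\ell_v\le N$.

**Prices.** A *price* is a half-integer $\lambda\in[1/2,4S^2]$. It *fits* the budget $m$ if
$$
\delta_m\ge\lambda/2\qquad\text{and}\qquad\delta_j\le4\lambda\ \text{ for all }j>m.
$$
Put $\sigma=\lceil2\sqrt\lambda\rceil$. Although a price may be unable to select a given budget, Theorem 1 will let us find one that fits it.

**Pieces.** A *piece at $x$* is a nonempty set $P$ of one of two kinds.

- A *bundle* is a forest at $x$. We set $P^\circ=P$.
- A *link* is $T_v$, for a child $v$ of $x$, with the proper descendants of some $y\in T_v$ removed. Its *bottom* is $y$, its *spine* is the path from $v$ to $y$, and $P^\circ=P\setminus\{y\}$.

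The spine of a bundle is empty. Given a placement, the deepest checkpoint on the spine, if there is one, is the *anchor* of the piece. All other checkpoints in the piece are *minor*.

**Lemma 1 (Partition).** *For any price $\lambda$, the non-root nodes can be partitioned in $O(\nu)$ time into $K=O(S/\sqrt\lambda)$ pieces. Each piece is attached at the root or at the bottom of a link, and satisfies $a(P^\circ)\ell(P^\circ)\le\lambda/8$.*

**Lemma 2 (Shape of an optimum).** *Let $\lambda$ fit $m$, and let $C$ be any optimal placement for budget $m$. Then $|C|=m$, and:*

1. *Every forest $R$ at a node $x$ has $r(x;C)\le\sigma$ or $u(C\cap R)\le\sigma$.*
2. *Each piece of Lemma 1 has at most one minor checkpoint, which is not below the anchor. In particular, $m\le2K$.*
3. *If the minor checkpoint $s$ of $P$ is off the spine, then $a(T_s)>a(Q)/2$. Here $Q$ is $P$ with the subtree of the anchor, if any, removed.*

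So there are $O(S/\sqrt\lambda)$ pieces with at most two checkpoints each, and only $O(\sqrt\lambda)$ lines matter at each boundary. The price cancels in the product.

**Theorem 3 (Exact placement for a histogram).** *On every trie with integer weights of total $n$, an optimal placement for budget $M$ can be computed in $O(N+M\sqrt{nN})$ time.*

This is $O(NM)$ when $n\le N$, which holds, for example, if every request adds a new token to the trie.

### 4.3 The whole frontier

Large budgets have small prices and hence few boundary states. Their tables can be combined by fast matrix multiplication. Fix $\omega\ge2$ such that $q\times q$ matrices of $B$-bit integers can be multiplied in time $q^\omega B$, up to logarithmic factors. One may take $\omega=2.372$ [19].

**Theorem 4 (All budgets in subquadratic time).** *On every trie with integer weights of total $n$:*

1. *An optimal placement for budget $M$ can be computed in $O(N)+\widetilde O\big(S\,(S/M)^{\omega+1}\big)$ time.*
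2. *All of $V_0,\dots,V_N$, and an optimal placement for any one prescribed budget, can be computed in $O(N)+\widetilde O\big(S^{2-1/(\omega+2)}\big)$ time.*

The second bound is $O(N+(nN)^{0.886})$. For $n\le N$ it is $O(N^{1.772})$, and schoolbook matrix multiplication already gives $\widetilde O(N^{9/5})$.

## 5 Conclusion

Exact checkpoint placement extends from one prefix to a whole trie at little cost. For arbitrary laws, the overhead over treating the sequences separately is logarithmic. For histograms with $n\le N$, the $O(NM)$ bound holds on every trie and can be beaten polynomially at large budgets.

Theorems 3 and 4 use integer weights and depend on their total. The exponentially reweighted histograms of [1] are instead covered by Theorem 2. Our results concern planning time for a fixed trie, and we report no serving experiments.

We leave open whether $O(NM)$ time is possible for real weights on every trie, and how to combine placement with eviction.

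## References

[1] M. Shirokikh and S. Nikolenko. Sparse prefix caching for hybrid and recurrent LLM serving. arXiv:2605.05219, 2026.

[2] R. Pan et al. Marconi: Prefix caching for the era of hybrid LLMs. *MLSys*, 2025.

[3] Z. Wang and R. Buyya. PrefixPlace: Provable prefix key-value placement for large language model serving under heterogeneous compute and transfer costs. arXiv:2608.01655, 2026.

[4] R. Hassin and A. Tamir. Improved complexity bounds for location problems on the real line. *Oper. Res. Lett.* 10, 1991.

[5] A. Aggarwal, B. Schieber and T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12, 1994.

[6] S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.

[7] A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. *Oper. Res. Lett.* 19, 1996.

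[8] A. Vigneron, L. Gao, M. Golin, G. Italiano and B. Li. An algorithm for finding a $k$-median in a directed tree. *Inform. Process. Lett.* 74, 2000.

[9] M. Chrobak, L. Larmore and W. Rytter. The $k$-median problem for directed trees. *MFCS*, 2001.

[10] R. Benkoczi and B. Bhattacharya. A new template for solving $p$-median problems for trees in sub-quadratic time. *ESA*, 2005.

[11] R. Shah and M. Farach-Colton. Undiscretized dynamic programming: Faster algorithms for facility location and related problems on trees. *SODA*, 2002.

[12] J. Mestre. Lagrangian relaxation and partial cover. *STACS*, 2008. arXiv:0712.3936.

[13] A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica* 2, 1987.

[14] K. Axiotis and C. Tzamos. Capacitated dynamic programming: Faster knapsack and graph algorithms. *ICALP*, 2019.

[15] K. Bringmann and A. Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. *ESA*, 2023. Numbering follows arXiv:2305.01593.

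[16] G. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM J. Comput.* 14, 1985.

[17] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.

[18] N. Alon, Z. Galil and O. Margalit. On the exponent of the all pairs shortest path problem. *J. Comput. System Sci.* 54, 1997.

[19] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. New bounds for matrix multiplication: From alpha to omega. *SODA*, 2024.

## Appendix A. Proofs

### A.1 Diminishing returns

**Proof of Theorem 1.1.** Assume $\delta_{m'}>0$. Let $A$ and $B$ be optimal for budgets $m-1$ and $m'$, so that $|B|=m'>|A|$. Write $\operatorname{cost}(X;v)$ for the part of $\operatorname{cost}(X)$ paid by $T_v$, and put
$$D(v)=|B\cap T_v|-|A\cap T_v|.$$
For $v\in A\cup B$, let $\pi(v)$ be its nearest proper ancestor in $A\cup B\cup\{\rho\}$.

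Call $v$ *critical* if $v\in B\setminus A$ and $D(v)=1$. For such $v$, the placement $(A\setminus T_v)\cup(B\cap T_v)$ has at most $m$ nodes. Since $v\in B$, its cost is $V_{m-1}-\operatorname{cost}(A;v)+\operatorname{cost}(B;v)$. Hence $\operatorname{cost}(A;v)\le\operatorname{cost}(B;v)+\delta_m$.

Now let $X$ agree with $A$ on $T_v$, and suppose $\pi(v)\in X\cup\{\rho\}$. As $A$ has no node strictly between $\pi(v)$ and $v$,
$$
\operatorname{cost}(X;v)\le\operatorname{cost}(A;v)\le\operatorname{cost}(B;v)+\delta_m.\tag{2}
$$
This proves the inequality in two cases.

- *Some critical $v$ has $\pi(v)\in B\cup\{\rho\}$.* Replace $B$ by $A$ inside $T_v$. The result has $m'-1$ nodes, and (2) gives $\delta_{m'}\le\delta_m$.
- *Two critical nodes $v,v'$ have $\pi(v)=\pi(v')\in A\setminus B$.* Their subtrees are disjoint. Replace $B$ by $A$ inside both, and add $\pi(v)$. The result has $m'-1$ nodes, and (2) gives $\delta_{m'}\le2\delta_m$.

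Suppose neither case occurs. We show from the bottom up that $D(z)\le1$ for $z\in B\setminus A$, and $D(z)\le0$ for $z\in A\cup\{\rho\}$. We have
$$
D(z)=\mathbf 1_{z\in B}-\mathbf 1_{z\in A}+\sum_{\pi(v)=z}D(v).
$$
By induction, the sum is at most the number of critical $v$ with $\pi(v)=z$. That number is zero if $z\in B\cup\{\rho\}$, and at most one if $z\in A\setminus B$. The claim follows. It gives $|B|-|A|=D(\rho)\le0$, a contradiction.

Remark 1 shows that the constant is best possible. ∎

**Proof of Theorem 1.2.** A *chain* is a maximal downward path in $R$ on which every node but the last has exactly one child. The forest splits into at most $2\beta-1$ chains. Let $A$ attain $F_R(k'+1,t)$ and $B$ attain $F_R(k,t)$. Since $|A|-|B|>2(2\beta-1)$, some chain $v_1,\dots,v_h$ contains at least three more nodes of $A$ than of $B$.

Let $D(i)=|A\cap\{v_1,\dots,v_i\}|-|B\cap\{v_1,\dots,v_i\}|$. For $p=1,2$, let $j_p$ be the first index with $D(j_p)=p+1$. Let $i_p$ be the last index before $j_p$ at which $D$ changes. That change is from $p-1$ to $p$. Consequently:

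- $v_{i_p}\in A$;
- the first node of $A\cup B$ after $v_{i_p}$ lies in $A$ and has index at most $j_p$;
- $i_1<j_1\le i_2$.

Exchange the parts of $A$ and $B$ strictly below $v_{i_2}$. Let $t_A,t_B$ be the distances from $v_{i_2}$ to the state serving it in the two solutions. Let $u_A,u_B$ be the slopes of the exchanged parts. As in (1), the sum of the two costs changes by $(u_A-u_B)(t_B-t_A)$. The first two properties give $t_A=0$ and $u_A\le u_B$, so the change is at most zero.

The two properties at $i_1$ survive this exchange because $j_1\le i_2$. We may therefore also exchange the parts strictly below $v_{i_1}$ without increasing the total cost.

The net effect is to swap $A$ and $B$ on $v_{i_1+1},\dots,v_{i_2}$, where $A$ has exactly one more node than $B$. The new sets have sizes $k'$ and $k+1$. Thus
$$F_R(k',t)+F_R(k+1,t)\le F_R(k'+1,t)+F_R(k,t).\qquad∎$$

### A.2 Arbitrary laws

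**Proof of Theorem 2.** Split the non-root nodes into chains. Working upward, we tabulate $F_R(k,t)$ for $k\le M$ and integers $0\le t\le\operatorname{depth}(x)$, where $R$ is a forest at $x$. Infeasible entries are $\infty$, and the empty forest has $F(0,t)=0$. Two operations suffice.

*Adding a chain.* Let the chain occupy depths $d_0+1,\dots,d_1$, and let $R'$ be the forest below its last node. Let $p_i$ be the weight of its node at depth $i$, with $p_i=0$ for $i\le d_0$. Put $w(s,j)=\sum_{i=s}^jp_i(i-s)$.

For $0\le s\le d_1$, consider the nodes of the chain and of $R'$ that are deeper than $s$. Let $\Phi(k,s)$ be their least cost when $k$ of them are stored and the nearest stored state above them is at depth $s$. Conditioning on the next checkpoint in the chain gives
$$
\Phi(k,s)=\min\Big\{w(s,d_1)+F_{R'}(k,d_1-s),\ \min_{\max(s,d_0)<j\le d_1}\big[w(s,j-1)+\Phi(k-1,j)\big]\Big\},
$$
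where $\Phi(-1,\cdot)=\infty$. The new table is $F_R(k,t)=\Phi(k,d_0-t)$.

Up to a term depending only on $s$, candidate $j$ is a line in $s$ with slope $-\sum_{i<j}p_i$. When $s$ is scanned downward, both the inserted slopes and the queries are monotone. The convex hull trick, used as in [1], takes $O(d_1)$ time for each $k$.

Every chain ends at a leaf or a fork, and forks can be mapped injectively to leaves below them. So the values $d_1$ sum to at most $2L$, and all chains take $O(LM)$ time.

*Joining two forests at $x$.* For each $t$ we need the min-plus convolution of their tables in $k$. Let $\beta$ be the smaller of their leaf counts, and put $q=4\beta$. Split the finite entries of both tables into residue classes of $k$ modulo $q$. Summing $q$ instances of Theorem 1.2 shows that each class of the forest with $\beta$ leaves is a convex sequence.

The min-plus convolution of a convex sequence with an arbitrary one takes linear time [13]. There are at most $\min(q,M+1)^2$ pairs of classes, each of length $O(M/q+1)$. Hence each $t$ takes $O(\beta M)$ time.

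Charge $O(M(\operatorname{depth}(x)+1))$ to each of these $\beta$ leaves. Each has depth greater than that of $x$. A leaf is charged at most $\log_2b$ times, because the leaf count of its forest at least doubles each time. All joins therefore take $O(LM\log 2b)$ time.

The root table at $t=0$ gives the values $V_m$, and stored minimizers give the placements. ∎

### A.3 Pieces and optimal placements

**Proof of Lemma 1.** Give each non-root node the mass $\mu(v)=\ell_v/N+a_v/n$. The total mass is at most $2$. Put $\theta=\sqrt{\lambda/8}/S<1$. If $\mu(Z)\le2\theta$, the AM–GM inequality gives
$$a(Z)\ell(Z)\le nN\theta^2=\lambda/8.$$

Process the non-root nodes upward. Mark $v$ if $v$, together with the descendants reachable from it through unmarked nodes only, has mass greater than $\theta$. The sets that cause marks are disjoint, so there are at most $2/\theta$ marks. Then mark the root and all lowest common ancestors of marked nodes. There are now $O(1/\theta)$ marks.

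Every component of unmarked nodes has mass at most $\theta$. At most one marked node has its parent in a given component, since the lowest common ancestor of two such nodes would lie in the component.

For each marked $y\ne\rho$, form a link from $y$ and, if its parent is unmarked, the component of that parent. The remaining components are whole subtrees. Group those with the same parent greedily into bundles, closing a bundle when its mass exceeds $\theta$. Each bundle has mass at most $2\theta$, and at most one per marked node has mass at most $\theta$. This gives $O(1/\theta)$ pieces in linear time. ∎

**Proof of Lemma 2.** Since $\delta_m>0$, we have $|C|=m$.

(1) Put $t=r(x;C)$ and $u=u(C\cap R)$. If $t>0$, adding $x$ saves at least $tu$. Thus $tu\le\delta_{m+1}\le4\lambda\le\sigma^2$.

(2) Let $P$ be attached at $x$. Minor checkpoints serve only nodes of $P^\circ$, and these are within distance $\ell(P^\circ)$ of $x$. If there are two or more minor checkpoints, replace them all by $x$, which is free if $x=\rho$. If the only one is below the anchor, delete it. Either change reduces the size and raises the cost by at most $a(P^\circ)\ell(P^\circ)\le\lambda/8$. This contradicts $\delta_m\ge\lambda/2$.

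(3) By (2), $T_s\subseteq Q$ and $s$ is the only checkpoint in $Q$. Put $W=a(T_s)$ and $t=r(x;C)$, and let $d$ be the distance from $x$ to $s$. Then $Wd\le\lambda/8$. Deleting $s$ raises the cost by $W(t+d)$, which must be at least $\lambda/2$. Hence $Wt>Wd$, and in particular $t>0$.

Moving $s$ to $x$ changes the cost by at most $Wd-t(a(Q)-W)$. Optimality gives $t(a(Q)-W)\le Wd<Wt$, so $a(Q)<2W$. ∎

**The assembly tree.** The forest of all non-root nodes can be built from empty forests by three operations: create a bundle, put a link above the forest at its bottom, and join two nonempty forests at the same node. There are $K$ operations of the first two kinds and fewer than $K$ joins. We call the resulting expression the *assembly tree*.

### A.4 Proof of Theorem 3

Call a placement *$\lambda$-optimal* if it minimizes $\operatorname{cost}(C)+\lambda|C|$. If it has size $k$, then it attains $V_k$ and $\delta_k\ge\lambda\ge\delta_{k+1}$. By Theorem 1.1, $\lambda$ fits $k$. Write $k(\lambda)$ for the size of any chosen $\lambda$-optimal placement. The same theorem gives
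$$
k(2\lambda)<m\le k(\lambda)\quad\Longrightarrow\quad\lambda\text{ fits }m.\tag{3}
$$

**Lemma 3 (Computation at one price).** *Given a price $\lambda$, one can find optimal placements for all budgets $m\le M$ that it fits in $O(SM)$ time. One can find a $\lambda$-optimal placement in $O(S)$ time.*

**Proof.** An *envelope* is the minimum of a set of lines on $t\ge0$, stored as its nonredundant lines in slope order. Sums, minima, shifts and evaluation at sorted points take linear time. So does forming the envelope of lines sorted by slope.

Let $R$ be a forest of the assembly tree with $\kappa$ pieces. For each $k\le\min(M,2\kappa)$ we keep an envelope $E_R[k]$, possibly empty. Each of its lines is the line of a $k$-element subset of $R$, which can be recovered through pointers. The empty forest has the zero line at $k=0$.

After every update we *trim* the envelope. We keep the lines of slope at most $\sigma$, and one minimizing line at each of $t=0,\dots,\sigma$. The slopes are distinct nonnegative integers, so at most $2\sigma+2$ lines remain.

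*Joins.* For every pair $k_1,k_2$ with $k_1+k_2\le M$, merge $E_{R_1}[k_1]+E_{R_2}[k_2]$ into $E_R[k_1+k_2]$. This takes $O(\sigma\min(M,\kappa_1)\min(M,\kappa_2))$ time.

*Links.* Let $P$ be a link at $x$ with spine $v_1,\dots,v_h$. Let $d(v)$ be the distance from $x$ to $v$, and define
$$
d_j=d(v_j),\quad Q_j=P\setminus T_{v_j},\quad w_j=a(Q_j),\quad w^*=a(P),\quad c^*=\sum_{v\in P}a_vd(v).
$$
Fix $k$, and let $E$ be the envelope with $k$ checkpoints for the forest below the link. Skip $k$ if $E$ is empty. For spine indices $j$ and off-spine nodes $s\in P$, put
$$
\gamma_j=E(d_h-d_j)+c^*-(w^*-w_j)d_j,\qquad G_s(t)=-a(T_s)\,(t+d(s)).
$$
Lemma 2 leaves five possibilities.

| Checkpoints in $P$ | Cost as a function of $t$ | Count |
|---|---|---|
| none | $E(t+d_h)+c^*+w^*t$ | $k$ |
| $s$ off the spine, with $a(T_s)>w^*/2$ | $E(t+d_h)+c^*+w^*t+G_s(t)$ | $k+1$ |
| $v_j$ | $\gamma_j+w_jt$ | $k+1$ |
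| $v_i,v_j$, with $i<j$ | $\gamma_j-(w_j-w_i)d_i+w_it$ | $k+2$ |
| $v_j$ and $s\in Q_j$ off the spine, with $a(T_s)>w_j/2$ | $\gamma_j+w_jt+G_s(t)$ | $k+2$ |

We handle each row in $O(\sigma+|P|)$ time and merge the result into the envelope for its count. One scan of $E$ gives all the $\gamma_j$.

The first and third rows are immediate, since $w_j$ is nondecreasing. In the second row, any two eligible subtrees intersect. The eligible nodes therefore lie on a downward path, along which the slopes of $G_s$ are sorted. In the fourth row we need $\min_{j>i}(\gamma_j-w_jd_i)$ for each $i$. The monotone convex hull trick gives these values, and the resulting slopes $w_i$ are sorted.

For the fifth row, call a maximal off-spine subtree of $P$ a *side tree*. Each side tree is either contained in $Q_j$ or disjoint from it. Assign $j$ to the side tree $Z\subseteq Q_j$ with $a(Z)>w_j/2$, if one exists. There is at most one.

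For each $Z$, add two envelopes. The first consists of the lines $\gamma_j+w_jt$ with $j$ assigned to $Z$. The second consists of the lines $G_s$ with $s\in Z$ and $a(T_s)>a(Z)/2$; these nodes again lie on a path. The sums cover every pair in the fifth row, use only valid placements, and have total size $O(|P|)$.

They can also be concatenated in slope order. Suppose $j<j'$ are assigned to different side trees $Z,Z'$. Then $Z'$ is disjoint from $Q_j$, since otherwise both trees would carry more than half of $w_j$. Every slope arising from $j'$ is thus at least $w_{j'}-a(Z')\ge w_j$, while every slope arising from $j$ is at most $w_j$. The same disjointness shows that the indices assigned to different side trees do not interleave.

*Bundles.* Use the first two rows with $k=0$ and the term involving $E$ omitted.

*Correctness.* Let $\lambda$ fit $m\le M$, and let $C$ be optimal for $m$. We claim that every forest $R$ at $x$ in the assembly tree satisfies
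$$
E_R[|C\cap R|](t)\le c(C\cap R)+u(C\cap R)t\qquad\text{at }t=r(x;C).\tag{4}
$$
By induction and Lemma 2, some candidate merged into this envelope satisfies (4). Once (4) holds, let $X$ be the set behind a line that is minimal at $t$. By (1), $(C\setminus R)\cup X$ is also optimal for $m$. Lemma 2.1, applied to this placement, gives $t\le\sigma$ or $u(X)\le\sigma$. In either case trimming preserves the value at the integer $t$. This proves (4). At the root it yields an optimal placement.

*Time.* The pieces take $O(M(K\sigma+\nu))=O(MS)$ time. For the joins, list the pieces in postorder of the assembly tree, so that the operands of a join occupy adjacent intervals. Pair the last $\min(M,\kappa_1)$ pieces of the first operand with the first $\min(M,\kappa_2)$ pieces of the second. Each pair is less than $2M$ apart in the list and occurs at only one join. There are at most $2KM$ such pairs, so the joins take $O(\sigma KM)=O(MS)$ time.

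*The priced problem.* Drop the index $k$ and add $\lambda$ to the intercept for each checkpoint. Every $\lambda$-optimal placement satisfies Lemma 2, and the substitution used for (4) produces another $\lambda$-optimal placement. The same proof therefore applies. With one envelope per forest, the time is $O(K\sigma+\nu)=O(S)$. ∎

**Proof of Theorem 3.** If the budget suffices to store every non-root node of positive weight, do so. Otherwise it is enough, by Lemma 3, to find a price fitting $M$ in $O(SM)$ time.

Start with $C=\varnothing$, and repeat the following while $|C|<M$:

1. Compute the largest saving $g\ge1$ obtainable by adding one node to $C$.
2. Set $\lambda=g/2$, and replace $C$ by a $\lambda$-optimal placement.

The saving of $v$ is $r(v;C)$ times the weight in $T_v$ served from above $v$, so two tree traversals give $g$. A round takes $O(S)$ time.

Every round increases $|C|$. Indeed, the old $C$ is empty or is $\lambda'$-optimal for some $\lambda'\ge g>\lambda$. So no placement of size at most $|C|$ beats it at price $\lambda$, whereas adding the best node does. There are thus at most $M$ rounds.

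Let $C$ be the placement at the start of the last round, and let $\lambda_0=g/2$ be the price in that round. Let $B$ be optimal for $M$. The saving of each request under $C\cup B$ is due to a single node of $B$, so
$$
\delta_M\le\operatorname{cost}(C)-\operatorname{cost}(C\cup B)\le Mg=2M\lambda_0.
$$

Now start from $\lambda=\lambda_0$ and double $\lambda$ as long as $k(2\lambda)\ge M$. Whenever $k(\lambda)\ge M$, Theorem 1.1 gives
$$\lambda\le2\delta_M\le\min(4M\lambda_0,\,2S^2).$$
Hence there are $O(\log 2M)$ doublings, and every value tested is a price. At the end $k(2\lambda)<M\le k(\lambda)$, so $\lambda$ fits $M$ by (3). ∎

### A.5 Proof of Theorem 4

A *matrix of degree $r$* has entries $A[z,z'](k)\in\mathbb Z_{\ge0}\cup\{\infty\}$ for $0\le k\le r$. Vectors are defined in the same way. The product
$$
(A\otimes B)[z,z''](k)=\min_{z',\ i+j=k}\big(A[z,z'](i)+B[z',z''](j)\big)
$$
is associative and adds degrees. The *floor* of $A$ is the sequence $\varphi_A(k)=\min_{z,z'}A[z,z'](k)$.

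Write $\square$ for min-plus convolution. A finite sequence $\varphi$ is *$\Delta$-near-convex* if $f\le\varphi\le f+\Delta$ for some convex $f$. We use the following known fact [15, Lemma 12, with signs reversed]: if two integer sequences are $\Delta$-near-convex, so is their min-plus convolution.

**Lemma 4 (Near-convex matrix product).** *Let $A,B$ be $q\times q$ matrices whose degrees sum to $r\ge1$, and let $\Delta\ge1$ be an integer. Suppose that convex sequences $f,g$ satisfy $f\le A[z,z']\le f+\Delta$ and $g\le B[z,z']\le g+\Delta$ for all $z,z'$. Then $A\otimes B$ can be computed in $\widetilde O(q^\omega r\Delta)$ time.*

**Proof.** We may take $f,g$ to be the lower convex hulls of the floors. Compute the convex sequence $h=f\,\square\,g$ by merging slopes. For a sequence $\psi$ and a number $\alpha$, define
$$\varepsilon^\psi_\alpha(k)=\psi(k)+\alpha k-\min_{k'}\big(\psi(k')+\alpha k'\big).$$
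The minimum for $h$ is the sum of the minima for $f$ and $g$. Therefore
$$
\varepsilon^f_\alpha(i)+\varepsilon^g_\alpha(j)=\varepsilon^h_\alpha(i+j)+f(i)+g(j)-h(i+j).\tag{5}
$$

Split $\{0,\dots,r\}$ into blocks $[k_s,k_{s+1})$, starting at $k_1=0$. Choose $\alpha_s$ as minus a slope of $h$ adjacent to $k_s$, so that $\varepsilon_s=\varepsilon^h_{\alpha_s}$ vanishes at $k_s$. Let $k_{s+1}$ be the first later index with $\varepsilon_s>2\Delta$, or $r+1$ if there is none. Put $n_s=k_{s+1}-k_s$, with $n_s=0$ for blocks that do not exist. Let $W_s=\{k:\varepsilon_s(k)\le4\Delta\}$.

If block $s+1$ exists, then $\varepsilon_s-\varepsilon_{s+1}$ is affine, at most $0$ at $k_s$, and greater than $2\Delta$ at $k_{s+1}$. Its slope exceeds $2\Delta/n_s$. This has two consequences:

- for $k\le k_s-2n_s$, we have $\varepsilon_{s+1}(k)>4\Delta$;
- for $k_{s+2}\le k\le r$, we have $\varepsilon_s(k)>2\Delta+\varepsilon_{s+1}(k)>4\Delta$.

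Thus $|W_s|\le3n_{s-1}+n_s+n_{s+1}$, and $\sum_s|W_s|\le5(r+1)$.

Define the intervals $I_s=\{i:\varepsilon^f_{\alpha_s}(i)\le4\Delta\}$ and $J_s=\{j:\varepsilon^g_{\alpha_s}(j)\le4\Delta\}$. If $\varepsilon^g_{\alpha_s}(j_0)=0$, then (5) gives $I_s+j_0\subseteq W_s$. Hence $|I_s|\le|W_s|$, and likewise $|J_s|\le|W_s|$. Both intervals can be found by binary search.

Let $k$ lie in block $s$. A minimizing pair $i+j=k$ for any entry of $A\otimes B$ has $f(i)+g(j)\le h(k)+2\Delta$. By (5), it lies in $I_s\times J_s$. Conversely, all sums $A[z,z'](i)+B[z',z''](j)$ with $(i,j)\in I_s\times J_s$ and $i+j=k$ lie in the interval of length $10\Delta$ starting at $h(k)-\varepsilon_s(k)$. Such a sum is determined by $k$ and its residue modulo $D=10\Delta+1$.

Encode $A[z,z']$ as the polynomial
$$
\sum_{i\in I_s}\xi^{\,i-\min I_s}\,\eta^{\,A[z,z'](i)\bmod D},
$$
and encode $B$ likewise on $J_s$. Multiply the two polynomial matrices. No terms cancel, so the monomials of the product show which sums occur for each $k$, and we take the least. Kronecker substitution turns this into a product of integer matrices with $\widetilde O(|W_s|\Delta)$-bit entries. Summing over $s$ proves the lemma. ∎

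**Lemma 5 (Computation at a small price).** *Given a price $\lambda$, the values $V_m$ for all budgets that it fits, and an optimal placement for any one of them, can be found in $\widetilde O(S\lambda^{(\omega+1)/2})$ time.*

**Proof.** We allow checkpoints to be *rented* outside the budget at cost $\Lambda=\sigma^2+1>4\lambda$ each. This keeps the tables near-convex, and we will see that it does not change the answer.

*States.* There are $q=2\sigma+2$ states, $\mathsf D_0,\dots,\mathsf D_\sigma$ and $\mathsf U_0,\dots,\mathsf U_\sigma$. They correspond to the two alternatives in Lemma 2.1.

A vector $Y$ is *sound* for a forest $R$ at $x$ if every finite entry $Y[z](k)$ has a witness. A witness is a set $X\subseteq R\cup\{x\}$ and an integer $e\ge0$ such that $|X|\le k+e$ and:

- if $z=\mathsf D_i$, then $c(X)+i\,u(X)+\Lambda e\le Y[z](k)$;
- if $z=\mathsf U_j$, then $u(X)\le j$ and $c(X)+\Lambda e\le Y[z](k)$.

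When $x\in X$, we set $c(X)=c(X\setminus\{x\})$ and $u(X)=0$. The zero vector of degree $0$ is sound for the empty forest.

*Elementary matrices.* Below, an entry is defined whenever the states named in it exist. All other entries are $\infty$.

The *node matrix* of $v$ has degree $1$ and takes a vector for $T_v\setminus\{v\}$ to one for $T_v$. For every state $z$, its entry $[z,\mathsf D_0]$ is $0$ at $k=1$ and $\Lambda$ at $k=0$. These entries store and rent $v$, respectively. Its remaining entries at $k=0$ are
$$
[\mathsf D_i,\mathsf D_{i+\ell_v}]=a_v(i+\ell_v),\qquad
[\mathsf D_i,\mathsf U_j]=(j+a_v)(i+\ell_v),\qquad
[\mathsf U_{j+a_v},\mathsf U_j]=(j+a_v)\ell_v.
$$

The *join matrix* of a vector $Y$ adds the forest of $Y$ to a disjoint forest at the same node. Its entries are $[\mathsf D_i,\mathsf D_i]=Y[\mathsf D_i]$ and $[\mathsf U_{j+j'},\mathsf U_j]=Y[\mathsf U_{j'}]$. It has the same floor as $Y$.

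The *rental matrix* $\Gamma$ has degree $0$, with $0$ on the diagonal and $\Lambda$ elsewhere. An off-diagonal entry rents $x$.

All three preserve soundness. Passing $v$ turns the pair $(c,u)$ into at most $(c+(u+a_v)\ell_v,\ u+a_v)$. Storing or renting turns it into $(c,0)$. A join takes the union of two witnesses, whose pair is at most the sum of their pairs.

*Piece matrices.* The vector of a side tree or a bundle is obtained from node and join matrices. The matrix of a bundle is the join matrix of its vector. The matrix of a link is the product, along its spine, of the node matrices and the join matrices of its side trees. In all these products we discard entries with $k>2$. Direct multiplication then takes $O(\nu q^3)$ time over all pieces, and the matrix of $P$ has degree $\min(2,|P|)$.

To *pad* $A$ is to replace it by $\Gamma\otimes A\otimes\Gamma$. Using row and column minima, this takes $O(q^2)$ time for each $k$. Padding preserves the floor and puts every entry within $2\Lambda$ of it. A product of padded matrices is padded. We evaluate the assembly tree with all piece and join matrices padded, and call the resulting root vector $Y^*$.

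*Correctness.* Let $\lambda$ fit $m$, and let $C$ be optimal for $m$. Give a forest $R$ at $x$ the state $\mathsf D_{r(x;C)}$ if $r(x;C)\le\sigma$, and the state $\mathsf U_{u(C\cap R)}$ otherwise. These states exist by Lemma 2.1.

Forests at the same node receive states of the same kind, so the join matrices add their costs exactly. A node $v\in C$ uses the entry that stores $v$. For $v\notin C$, the three displayed entries cover the cases in which the replay distance is at most $\sigma$ at both ends of the edge above $v$, at its upper end only, and at neither end. Each entry adds the exact cost. By Lemma 2.2, none of the entries used was discarded. Hence $Y^*[\mathsf D_0](m)\le V_m$.

A witness $(X,e)$ for this entry satisfies
$$
V_m\ \ge\ Y^*[\mathsf D_0](m)\ \ge\ V_{m+e}+\Lambda e\ \ge\ V_m+(\Lambda-4\lambda)e.
$$
So $e=0$, the entry equals $V_m$, and $X\setminus\{\rho\}$ is optimal.

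*Floors of pieces.* Let $P$ be a piece at $x$, and let $k\le\min(2,|P|)$. Store any $k$ nodes of $P$, including the bottom if $P$ is a link and $k\ge1$. If $P$ is a link and $k=0$, rent its bottom. Assign states as above, as though $x$ were stored.

The forest at the bottom has state $\mathsf D_0$. Every other forest involved has distance at most $\ell(P^\circ)$ and slope at most $a(P^\circ)$. The product of these is at most $\lambda/8\le\sigma^2$, so its state exists. The resulting entry is at most $\Lambda+\lambda/8$. Thus the floor of each piece lies in $[0,2\Lambda]$ and is $2\Lambda$-near-convex.

*Order of evaluation.* At each join of the assembly tree, call an operand with the most pieces heavy and the other one light. This splits the tree into heavy paths, and a root-to-leaf path enters at most $\log_2K$ light operands.

For a heavy path, first compute the vectors of its light operands recursively. The path then becomes a sequence of padded piece and join matrices applied to the zero vector. Multiply this sequence along a balanced binary tree. Applying the product to the zero vector preserves its floor.

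In this computation, products are nested to depth $O(\log^2 2K)$. Each piece contributes at most $2$ to the degree of $O(\log^2 2K)$ products, so the degrees sum to $\widetilde O(K)$. For padded $A$ and $B$,
$$
\varphi_A\,\square\,\varphi_B\ \le\ \varphi_{A\otimes B}\ \le\ \varphi_A\,\square\,\varphi_B+4\Lambda.
$$
By the fact quoted from [15], each level of nesting adds at most $4\Lambda$ to the near-convexity error of the floors. Every product therefore meets the hypothesis of Lemma 4 with $\Delta=O(\Lambda\log^2 2K)$. Since $\omega\ge2$, the total time is
$$
O(\nu q^3)+\widetilde O(q^\omega K\Lambda)=\widetilde O\big(S\lambda^{(\omega+1)/2}\big).
$$

To recover a witness, keep the intermediate tables and trace the root entry backward. A product of degree $r$ requires a search over $O(q(r+1))$ choices, which is within the same bound. ∎

**Proof of Theorem 4.** Use Lemma 3 to compute $k(\lambda)$ for $\lambda=\tfrac12,1,2,4,\dots$, up to the first power of two exceeding $S^2$. This takes $\widetilde O(S)$ time. At the last price $k(\lambda)=0$, because $V_0\le S^2$. A $\tfrac12$-optimal placement has cost zero, since otherwise one more checkpoint would save at least $1$. So $V_m=0$ for $m\ge k(\tfrac12)$, and $V_0$ is computed directly.

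Every other budget $m$ satisfies $k(2\lambda)<m\le k(\lambda)$ for one of these prices, and that price fits $m$ by (3). Moreover, $k(\lambda)=O(S/\sqrt\lambda)$ by Lemma 2.2.

For part 1, the price found for $M$ satisfies $\sqrt\lambda=O(S/M)$. Lemma 5 gives the stated time.

For part 2, treat all budgets belonging to one price together. If $\sqrt\lambda\ge S^{1/(\omega+2)}$, apply Lemma 3 with budget bound $k(\lambda)$, in $O(S^2/\sqrt\lambda)$ time. Otherwise apply Lemma 5. In both cases the time is $\widetilde O(S^{2-1/(\omega+2)})$, and there are $O(\log 2S)$ prices. Compression and output add $O(N)$. ∎
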